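# Minimum-Time Propensity Formation-Containment Control of Unknown Heterogeneous Linear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast propensity formation-containment control (PFCC) can be achieved by discrete-time linear agents that measure their states exactly but know no system matrix. Cao, Wang and Liu obtained asymptotic PFCC under stabilizability, regulator equations, a spectral condition and persistent excitation. We give one randomized protocol that achieves PFCC almost surely whenever some choice of inputs does, on fixed or switching digraphs that carry the leaders' data to the agents. On a fixed graph, a controllable agent that satisfies the regulator equations and has a nonvanishing target has zero error from step $n+\max\{d,\rho\}+\nu$ on. Here $n$ is the state dimension, $d$ the distance from the farthest relevant leader, $\rho$ the rank of the input matrix and $\nu$ the controllability index. For every such graph and all controllability indices, no protocol is faster in the worst case. For deterministic protocols the optimal time is obtained by replacing $\rho$ with the number of inputs. If the leader signals are bounded, sufficiently small disturbances of known size $\delta$ leave an error $O(\delta)$ from the same step on.

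## I. Introduction

In formation-containment control, leaders hold a prescribed shape around a reference trajectory while followers settle inside that shape. When the agents differ and their models are unavailable, each must learn while it moves. The time this takes is a basic measure of performance.

Cao, Wang and Liu [1] introduced PFCC, in which each follower converges to a combination of the leaders weighted by factors that the leaders announce. Their Theorems 1–4 combine adaptive observers with value iteration and give asymptotic PFCC on a fixed digraph. They require stabilizable agents, solvable regulator equations, leader eigenvalues in the closed unit disk, suitable observer gains and persistently exciting data. No convergence time is given, and the followers learn again when a factor changes. Related cooperative schemes are also asymptotic, and they use either a leader model known to some agents [2] or data collected offline [3].

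Sharper results exist for a single system with $n$ states and $m$ inputs. Van Waarde [4] identifies a controllable system with an online experiment of the minimal length $n+m$. Gramlich and Ebenbauer [5] and Shakouri, van Waarde and Camlibel [6] extend this design to stabilizable systems. Wang, Baldi and van Waarde [7] collect enough data for model reference control within $n+m$ steps and then track asymptotically. Peregudin and Dinh [8] find the shortest predetermined experiments for robust stabilization. These results count samples. They give no lower bound on the settling time, since a controller need not identify the plant and may steer while it experiments.

The objective of this paper is to find the optimal settling time itself. The contributions are as follows.

1) Under a connectivity assumption alone, one protocol achieves PFCC almost surely whenever PFCC is achievable with full model knowledge. If exact tracking is possible and the target does not vanish, it settles in time governed by the *rank* of the input matrix, where the designs of [4]–[6] pay for every input. The rank is unknown, yet no step is spent on detecting it, because the target itself certifies that enough has been learned (Theorem 1). For controllable agents on a fixed graph with bounded leader signals, the guarantee persists under small disturbances (Theorem 2).

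2) No protocol, even a centralized one, can track a nonvanishing target without learning every state transition available to the agent. This gives a lower bound for almost every plant in each feedback class with nonzero input matrix (Theorem 3).

3) For controllable agents with nonvanishing targets under the assumptions of [1], the worst-case optimal settling time is determined exactly, for every admissible graph sequence and all controllability indices. This is done for randomized and for deterministic protocols (Theorem 4), and for recovery from a change of propensity factor (Corollary 1).

The protocol uses known components: deadbeat gains [9], the data-based parametrization of [10], and forwarding of the freshest data [11]. Combining them with [4]–[6] yields the deterministic upper bound in Theorem 1(3), which is included as a benchmark. To our knowledge, the randomized bound and the lower bounds are new.

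Section II formulates the problem. Section III presents the protocol and the lower bounds. Section IV gives examples, and Section V concludes.

## II. Preliminaries

### A. Notation

The $j$th unit vector is $\epsilon_j$, the $j$th entry of $x$ is $x^{(j)}$, and $E^+$ is the pseudo-inverse of $E$. For a pair $(A,B)$ with $n$ states, put
$$\mathcal R_0=\{0\},\qquad \mathcal R_{t+1}=A\mathcal R_t+\operatorname{im}B,\qquad \mathcal R=\mathcal R_n .$$
Its *index* $\nu$ is the least $t$ with $\mathcal R_t=\mathcal R$. These spaces do not change if $B$ is replaced by a matrix with the same image, or $A$ by $A'$ with $(A'-A)\mathcal R\subseteq\operatorname{im}B$. For a controllable pair with $\rho=\operatorname{rank}B$, the controllability indices $\nu=\kappa_1\ge\dots\ge\kappa_\rho\ge1$ are defined by $\dim\mathcal R_t=\sum_j\min\{t,\kappa_j\}$.

### B. Background Knowledge

The network is a sequence of digraphs with edge sets $\mathcal E(k)$, $k\ge0$. A message needs one step to cross an edge. Write $(j,t)\leadsto(i,k)$ if there are nodes $v_t=j,v_{t+1},\dots,v_k=i$ such that, for each $l$, either $v_{l+1}=v_l$ or $(v_l,v_{l+1})\in\mathcal E(l)$.

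**Lemma 1.** Let $y(k)=\sum_{j=1}^pC_j\Lambda_j^ky_j$ with $\Lambda_j\in\mathbb R^{n\times n}$. If $y$ vanishes at $np$ consecutive times $k\ge n$, then $y(k)=0$ for all $k\ge n$.

*Proof:* Remove all factors $z$ from the characteristic polynomials of the $\Lambda_j$ and multiply the results. The product has degree at most $np$ and a nonzero constant term. By the Cayley–Hamilton theorem it defines a recurrence for $y$ on $k\ge n$, which can be run in both directions. ∎

The next lemma is a form of the classical deadbeat construction [9].

**Lemma 2.** Given $(A,B)$, set $Q_0=I$ and, for $t=1,\dots,n$,
$$D_t=(Q_{t-1}B)^+Q_{t-1}A,\qquad \Gamma_t=Q_{t-1}(A-BD_t),\qquad Q_t=\Gamma_t^+\Gamma_t .$$
Then $K=-\sum_{t=1}^nD_t(Q_{t-1}-Q_t)$ satisfies $(A+BK)^\nu\mathcal R=\{0\}$.

*Proof:* The spaces $\mathcal V_t=\{x:A^tx\in\mathcal R_t\}$ increase with $t$ and satisfy $\mathcal V_t=\{x:Ax\in\mathcal V_{t-1}+\operatorname{im}B\}$. If $Q_{t-1}$ is the orthogonal projector onto $\mathcal V_{t-1}^\perp$, then $\ker\Gamma_t=\mathcal V_t$, so $Q_t$ is the orthogonal projector onto $\mathcal V_t^\perp$. For $x\in\mathcal V_t\cap\mathcal V_{t-1}^\perp$ we get $Kx=-D_tx$, and hence $Q_{t-1}(A+BK)x=\Gamma_tx=0$. Thus $(A+BK)\mathcal V_t\subseteq\mathcal V_{t-1}$. Finally, $\mathcal R\subseteq\mathcal V_\nu$ and $\mathcal V_0=\{0\}$. ∎

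**Lemma 3** (Wedin [12]). If $E$ and $E'$ have the same size and rank, then $\|E'^+-E^+\|\le2\|E^+\|\,\|E'^+\|\,\|E'-E\|$.

### C. Problem Formulation

There are a tracking leader $0$, a set $\mathbb L$ of $M$ formation leaders, and a set $\mathbb F$ of followers. The *agents* $i\in\mathbb F\cup\mathbb L$ obey
$$x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^{m_i},\quad m_i\ge1. \tag{1}$$
The *sources* $s\in\{0\}\cup\mathbb L$ generate signals
$$h_s(k+1)=S_sh_s(k),\qquad h_s\in\mathbb R^n. \tag{2}$$
Here $h_0$ is the state of the tracking leader and $h_q$ is the formation offset of leader $q$. Agent $i$ measures $x_i$, source $s$ measures $h_s$, and leader $q$ knows its propensity factor $\vartheta_q>0$. All matrices are unknown.

Let $t_{si}$ be the least $k$ with $(s,n)\leadsto(i,k)$, or $\infty$ if there is none. The influential leaders of follower $i$ form the set $\mathcal N_i=\{q\in\mathbb L:t_{qi}<\infty\}$.

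**Assumption 1.** $t_{0i}<\infty$ for every agent, and $\mathcal N_i\ne\emptyset$ for every follower.

On a fixed graph this is Assumption 1 of [1]. The *targets* are
$$r_q=h_0+h_q\quad(q\in\mathbb L),\qquad r_i=h_0+\frac{\sum_{q\in\mathcal N_i}\vartheta_qh_q}{\sum_{q\in\mathcal N_i}\vartheta_q}\quad(i\in\mathbb F), \tag{3}$$
and the errors are $e_i=x_i-r_i$. PFCC in the sense of [1] is equivalent to $e_i(k)\to0$ for all agents.

**Definition 1.** The *settling time* $T_i$ is the least $T$ such that $e_i(k)=0$ for all $k\ge T$, or $\infty$ if there is none. The target $r_i$ is *attainable* if some input sequence gives $T_i<\infty$. It is *nonvanishing* if $r_i(k)\ne0$ for some $k\ge n$, and hence, by Lemma 1, for infinitely many $k$.

**Definition 2.** A *protocol* specifies each $u_i(k)$ as a Borel function of a random seed and of the measurements made at the pairs $(j,t)$ with $(j,t)\leadsto(i,k)$. The seed is independent of the system and may be shared. A protocol is *deterministic* if it uses no seed.

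**Definition 3.** A system is *standard* if it satisfies Assumptions 3–6 of [1]. That is, every $(A_i,B_i)$ is stabilizable, every $S_s$ has spectral radius at most one, and the regulator equation $S_s=A_i+B_iU$ is solvable for all $s$ when $i\in\mathbb F$, and for $s\in\{0,i\}$ when $i\in\mathbb L$.

The results involve four integers for each agent:

- $\tau_i$, the largest $t_{si}$ over the sources appearing in $r_i$;
- $\rho_i=\operatorname{rank}B_i$;
- $\nu_i$, the index of $(A_i,B_i)$;
- $n_i\le n$, the dimension of the smallest $A_i$-invariant subspace containing $x_i(0)$ and $\operatorname{im}B_i$.

For a controllable agent, $n_i=n$. On a fixed graph, $\tau_i=n+d_i$, where $d_i$ is the largest distance to $i$ from a source appearing in $r_i$.

**Problem 1.** Find a protocol that uses none of these integers and achieves PFCC whenever it is achievable, with the least possible settling times.

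**Remark 1.** In a standard system, $r_i(k+1)-A_ir_i(k)\in\operatorname{im}B_i$ for all $k$. The input $u_i=Ke_i+B_i^+(r_i(k+1)-A_ir_i(k))$ therefore gives $e_i(k+1)=(A_i+B_iK)e_i(k)$. So PFCC is achievable, and the target of every controllable agent is attainable.

## III. Main Results

### A. Transition Subspaces of an Unknown Agent

The agent index is dropped in this subsection. Fix $A$, a subspace $\mathcal B$ of dimension $\rho$, and $x(0)$. A *trajectory* is a sequence with $x(k+1)-Ax(k)\in\mathcal B$. It lies in the smallest $A$-invariant subspace $\mathcal X$ containing $x(0)$ and $\mathcal B$. Put $z(k)=\operatorname{col}(x(k),x(k+1))$ and
$$\mathcal X_k=\operatorname{span}\{x(j):j<k\},\qquad \mathcal W_k=\operatorname{span}\{z(j):j<k\},$$
$$\mathcal O=\{0\}\times\mathcal B,\qquad \mathcal Z=\{\operatorname{col}(x,Ax+b):x\in\mathcal X,\ b\in\mathcal B\}.$$
Then $\mathcal W_k\subseteq\mathcal Z$ and $\dim\mathcal Z=\dim\mathcal X+\rho$. When inputs are specified, we also write $\xi(k)=\operatorname{col}(x(k),u(k))$ and $\mathcal L_k=\operatorname{span}\{\xi(j):j<k\}$.

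Spans of transitions are also used in [7]. The following closure argument is that of [4] and [6, Lemma 13], with inputs replaced by successor states.

**Lemma 4.** If $\mathcal O\subseteq\mathcal W_k$ and $x(k)\in\mathcal X_k$, then $\mathcal W_k=\mathcal Z$.

*Proof:* The second components of $\mathcal W_k$ lie in $\mathcal X_k$, so $\mathcal B\subseteq\mathcal X_k$. For $j<k$ we have $Ax(j)\in x(j+1)+\mathcal B\subseteq\mathcal X_k$. Thus $\mathcal X_k$ is $A$-invariant and contains $x(0)$, so $\mathcal X_k=\mathcal X$. The projection onto the first component maps $\mathcal W_k$ onto $\mathcal X$, and its kernel in $\mathcal Z$ is $\mathcal O\subseteq\mathcal W_k$. ∎

**Definition 4.** A random trajectory adapted to a filtration $(\mathcal F_k)$ is *diffuse* if, for every $k$, there is an $\mathcal F_k$-measurable event "step $k$ is *fresh*" with two properties:

- On this event, the conditional law of $x(k+1)$ given $\mathcal F_k$ has a density on the affine space $Ax(k)+\mathcal B$.
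- Off this event, $z(k)\in\mathcal W_k$.

The first property is vacuous when $\mathcal B=\{0\}$.

Part 2 of the next lemma drives both the stopping rule and the lower bound. It says that a diffuse trajectory cannot capture a prescribed transition before it has captured all actuated directions.

**Lemma 5.** For a diffuse trajectory and a fixed vector $v\ne0$, almost surely for all $k$:

1) if step $k$ is fresh and $\mathcal W_k\ne\mathcal Z$, then $\dim\mathcal W_{k+1}=\dim\mathcal W_k+1$;

2) if $v\in\mathcal W_k$, then $\mathcal O\subseteq\mathcal W_k$.

*Proof:* Let $\mathcal H$ be an $\mathcal F_j$-measurable subspace. A proper affine subspace has measure zero. Hence, almost surely on the event that step $j$ is fresh,
$$z(j)\in\mathcal H\ \Longrightarrow\ \operatorname{col}(x(j),Ax(j))+\mathcal O\subseteq\mathcal H. \tag{4}$$
For $j=k$ and $\mathcal H=\mathcal W_k$, the right side gives $\mathcal O\subseteq\mathcal W_k$ and $x(k)\in\mathcal X_k$. Lemma 4 proves part 1.

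For part 2, use (4) with $\mathcal H=\mathcal W_j+\mathbb Rv$ for every $j$. If $v\in\mathcal W_k$, there is $j<k$ with $v\in\mathcal W_{j+1}\setminus\mathcal W_j$. Step $j$ is then fresh, and $\mathcal W_j+\mathbb Rv=\mathcal W_{j+1}$ contains $z(j)$. So (4) gives $\mathcal O\subseteq\mathcal W_{j+1}\subseteq\mathcal W_k$. ∎

### B. Online Data-Driven Protocol for the PFCC Problem

The protocol uses only the dimensions $n$, $m_i$ and the number $M$, for which any upper bound will do.

**Algorithm 1.**

1. *Relay.* At each time $t\ge n$, source $s$ issues a packet containing $s$, $t$, $h_s(t)$, its current factor if $s\in\mathbb L$, and
$$\hat S_s=[h_s(1)\ \cdots\ h_s(n)]\,[h_s(0)\ \cdots\ h_s(n-1)]^+ .$$
Every node stores and forwards the newest packet it has from each source.

2. *Predict.* At time $k$, agent $i$ sets $\hat h_s(j)=\hat S_s^{\,j-t}h_s(t)$ for $j\ge k$, using its stored packets. It forms $\hat r(j)$ from (3), using only the sources it has heard from and taking missing terms to be zero. If $\hat r(j)\neq0$ for some $k\le j<k+n(M+1)$, it takes the first such $j$ and defines the *test vector* $v_k=\operatorname{col}(\hat r(j),\hat r(j+1))$.

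3. *Probe.* The agent applies independent standard Gaussian inputs until the first time $k=\sigma$ at which one of the following holds:
   - (S1) $\dim\mathcal W_k<k$;
   - (S2) $x(k)\in\mathcal X_k$, and $v_k$ is defined and lies in $\mathcal W_k$.

4. *Control.* The agent forms $X=[x(0)\cdots x(\sigma-1)]$, $Y=[x(1)\cdots x(\sigma)]$, $U=[u(0)\cdots u(\sigma-1)]$ and
$$\Pi=I-X^+X,\qquad \hat A=YX^+,\qquad \hat B=Y\Pi .$$
It computes $K$ for $(\hat A,\hat B)$ by Lemma 2. For $k\ge\sigma$ it applies
$$u(k)=U\big(X^+x(k)+\Pi w(k)\big),\qquad w(k)=K\big(x(k)-\hat r(k)\big)+\hat B^+\big(\hat r(k+1)-\hat A\hat r(k)\big). \tag{5}$$

The *deterministic variant* replaces step 3 by the design of [4]–[6]. It applies the first $u\in\{0,\epsilon_1,\dots,\epsilon_{m_i}\}$ with $\operatorname{col}(x(k),u)\notin\mathcal L_k$, and stops when there is none.

**Theorem 1.** Consider any system (1)–(2) under Assumption 1, and any agent $i$. Under Algorithm 1, statements 1 and 2 hold almost surely.

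1) There is a constant $C$, depending on the system and the probes, with the following property. If $e^*$ is the error produced from $x_i(0)$ by any input sequence, then
$$\|e_i(k)\|\le C\max_{k-\nu_i\le j\le k}\|e^*(j)\|\qquad\text{for all }k\ge\max\{\tau_i,\,n_i+\rho_i+1\}+\nu_i .$$
In particular, PFCC is achieved whenever some inputs achieve it.

2) If $r_i$ is attainable and nonvanishing, then
$$T_i\le\max\{\tau_i,\ n_i+\rho_i\}+\nu_i .$$
If $r_i$ is only attainable, this holds with $\rho_i+1$ in place of $\rho_i$.

3) Under the deterministic variant, statement 1 holds for $k\ge\max\{\tau_i,n_i+m_i\}+\nu_i$, and every attainable target has $T_i\le\max\{\tau_i,n_i+m_i\}+\nu_i$.

*Proof:* Drop the index $i$, except in $n_i$, and put $\mathcal B=\operatorname{im}B$.

*Step 1: prediction.* The span of $h_s(0),\dots,h_s(n-1)$ is $S_s$-invariant, and $\hat S_s$ agrees with $S_s$ on it. So every prediction $\hat h_s$ is exact, and $\hat r(j)=r(j)$ for $j\ge k\ge\tau$.

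*Step 2: attainable targets.* Every trajectory satisfies $x(k+1)-Ax(k)\in\mathcal B$ and $x(k)-A^kx(0)\in\mathcal R$. If $r$ is attainable, it satisfies the same relations for large $k$. Project them onto $\mathcal B^\perp$ and $\mathcal R^\perp$ and apply Lemma 1. This gives
$$r(k+1)-Ar(k)\in\mathcal B,\qquad r(k)-A^kx(0)\in\mathcal R\qquad(k\ge n). \tag{6}$$
Hence $r(k)\in\mathcal X$, $e(k)\in\mathcal R$ and $\operatorname{col}(r(k),r(k+1))\in\mathcal Z$ for $k\ge n$.

*Step 3: stopping.* Consider the trajectory obtained by probing forever. It agrees with the actual one up to time $\sigma$, and it is diffuse with every step fresh. By Lemma 5(1),
$$\dim\mathcal W_k=\min\{k,\ n_i+\rho\}.$$
So (S1) first holds at $k=n_i+\rho+1$, and $\mathcal W_k=\mathcal Z$ at that time.

The test vectors depend only on (2), the factors and the graphs. They form a countable family that does not depend on the probes. Lemmas 5(2) and 4 therefore show that (S2) also implies $\mathcal W_k=\mathcal Z$. Thus, almost surely,
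$$\mathcal W_\sigma=\mathcal Z,\qquad \sigma\le n_i+\rho+1 .$$

Now let $r$ be attainable and nonvanishing. We claim that $\sigma\le\max\{\tau,n_i+\rho\}$. This is clear if $\tau>n_i+\rho$. Otherwise, suppose the agent has not stopped before $k=n_i+\rho$. Then $\mathcal W_k=\mathcal Z$ and $x(k)\in\mathcal X=\mathcal X_k$. Since $k\ge\tau\ge n$, the vector $v_k$ exists by Step 1 and Lemma 1, and it lies in $\mathcal Z$ by Step 2. So (S2) holds.

In the deterministic variant, $\dim\mathcal L_k=k$ for $k\le\sigma$ and $\mathcal L_k\subseteq\mathcal X\times\mathbb R^m$. Hence $\sigma\le n_i+m$. At time $\sigma$, the space $\mathcal L_\sigma$ contains $\operatorname{col}(x(\sigma),0)$ and $\{0\}\times\mathbb R^m$, so Lemma 4 again gives $\mathcal W_\sigma=\mathcal Z$.

*Step 4: the learned model.* From $\mathcal W_\sigma=\mathcal Z$ we get $\operatorname{im}X=\mathcal X$ and $\operatorname{im}\hat B=Y\ker X=\mathcal B$. For $x\in\mathcal X$ and any $w$, the vector $g=X^+x+\Pi w$ satisfies $Xg=x$. Since $Y=AX+BU$,
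$$Ax+BUg=Yg=\hat Ax+\hat Bw. \tag{7}$$
Taking $w=0$ shows that $(\hat A-A)\mathcal X\subseteq\mathcal B$. So $(\hat A,\hat B)$ and $(A,B)$ have the same spaces $\mathcal R_t$. By Lemma 2, $\Phi=\hat A+\hat BK$ satisfies $\Phi^\nu\mathcal R=\{0\}$.

Let $P=\hat B\hat B^+$, the orthogonal projector onto $\mathcal B$, and let $k_*=\max\{\tau,\sigma\}$. By (5) and (7), for $k\ge k_*$,
$$x(k+1)=\hat Ax(k)+\hat BKe(k)+P\big(r(k+1)-\hat Ar(k)\big). \tag{8}$$

*Step 5: the error.* Let $x^*=r+e^*$ be any trajectory from $x(0)$. Then $x^*(k+1)=\hat Ax^*(k)+P(x^*(k+1)-\hat Ax^*(k))$, and $\Delta=x-x^*=e-e^*$ takes values in $\mathcal R$. Subtracting from (8) gives
$$\Delta(k+1)=\Phi\Delta(k)+\eta(k),\qquad \eta(k)=(\hat BK+P\hat A)e^*(k)-Pe^*(k+1).$$
For $k\ge k_*+\nu$ it follows that $\Delta(k)=\sum_{j=0}^{\nu-1}\Phi^j\eta(k-1-j)$. This yields the inequality in statement 1.

If $r$ is attainable, then $r(k+1)-\hat Ar(k)\in\mathcal B$ for $k\ge n$ by Steps 2 and 4. So (8) becomes $e(k+1)=\Phi e(k)$ with $e(k)\in\mathcal R$, and $T\le k_*+\nu$. The bounds on $\sigma$ from Step 3 complete all three statements. ∎

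**Remark 2.** By Remark 1, Theorem 1 covers every system treated in [1]. It needs no stabilizability, spectral or excitation assumption and no regulator equations. If $\rho_i<m_i$, an agent can settle before its data determine $B_i$.

On a fixed graph, $\hat S_s$ need not be transmitted. If raw samples are relayed from time $0$, agent $i$ can compute it at time $t_{si}$. Each link then carries one $n$-vector per source and step, besides labels and factors, as in [1].

Algorithm 1 uses exact rank tests. With a threshold in those tests, it tolerates small disturbances and loses no time.

**Theorem 2.** Let the graph be fixed and satisfy Assumption 1, and let the signals $h_s$ be bounded. Let agent $i$ be controllable with an attainable, nonvanishing target. Suppose that (1) has an additive disturbance and that the measurements of $x_i$ and $h_s$ have errors, all of norm at most $\delta$ at every step. Run Algorithm 1 treating singular values not exceeding $\sqrt\delta$ as zero in every rank test and pseudo-inverse.

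Then, for almost every sequence of probes, there are $\delta_0,C>0$ such that, for all $\delta\le\delta_0$ and all such perturbations,
$$\|e_i(k)\|\le C\delta\qquad\text{for all }k\ge n+\max\{d_i,\rho_i\}+\nu_i .$$

*Proof:* Fix probes for which the proof of Theorem 1 applies, and compare with the unperturbed run.

Let $E$ be a fixed matrix and $E'=E+O(\delta)$. Singular values are 1-Lipschitz, so for small $\delta$ exactly $\operatorname{rank}E$ singular values of $E'$ exceed $\sqrt\delta$. Discarding the others changes $E'$ by $O(\delta)$. By Lemma 3, the truncated pseudo-inverse is $E^++O(\delta)$.

Up to time $k_1=n+\max\{d_i,\rho_i\}$, the algorithm performs finitely many arithmetic operations, pseudo-inversions and rank tests. The tests in steps 2 and 3 of the algorithm are all rank tests. By induction over these operations, for small $\delta$ every test has its unperturbed outcome and every computed quantity is within $O(\delta)$ of its unperturbed value. In particular, probing has stopped by time $k_1$, and $x(k_1)$, the $\hat S_s$ and the matrices in (5) are accurate to $O(\delta)$.

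For $k\ge k_1$ the packets used are at most $d_i$ steps old, and the $h_s$ are bounded. So $\hat r(k)$ and $\hat r(k+1)$ are accurate to $O(\delta)$, uniformly in $k$. Since $\mathcal X=\mathcal R=\mathbb R^n$ and $r$ is bounded, (5)–(7) give
$$e(k+1)=\Phi e(k)+\eta(k),\qquad \|\eta(k)\|\le c\,\delta\,(1+\|e(k)\|),$$
where $\Phi$ is the unperturbed matrix and $\Phi^{\nu_i}=0$. In a norm for which $\|\Phi\|\le1/2$, this shows that $e$ is bounded uniformly for small $\delta$. Hence $\eta=O(\delta)$, and $e(k)=\sum_{j<\nu_i}\Phi^j\eta(k-1-j)=O(\delta)$ for $k\ge k_1+\nu_i$. ∎

### C. Lower Bounds on the Settling Time

In this subsection, a protocol may depend on all the data that a statement holds fixed. The idea is to make the plant random, so that every protocol generates a diffuse trajectory. The Gaussian conditioning below is standard, and Chen and Hazan [13] use it to bound the cost of black-box control.

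**Lemma 6.** Let $\bar B\in\mathbb R^{n\times l}$ have full column rank, and let $\Theta\in\mathbb R^{l\times(n+m)}$ have independent standard Gaussian entries. Suppose
$$x(k+1)=Ax(k)+\bar B\,\Theta\,\xi(k),$$
where $x(0)$ is fixed and $u(k)$ is a Borel function of $x(0),\dots,x(k)$. Then the trajectory is diffuse for $\mathcal B=\operatorname{im}\bar B$, with step $k$ fresh exactly when $\xi(k)\notin\mathcal L_k$.

*Proof:* Let $\mathcal F_k$ be generated by $x(0),\dots,x(k)$, and let $P_k$ be the orthogonal projector onto $\mathcal L_k$. We claim that $\Theta P_k$ is $\mathcal F_k$-measurable and that, given $\mathcal F_k$, the rows of $\Theta(I-P_k)$ are independent standard Gaussian vectors in $\mathcal L_k^\perp$.

This holds for $k=0$. Given $\mathcal F_k$, observing $x(k+1)$ amounts to observing $\Theta(I-P_k)\xi(k)$. This vector is conditionally independent of $\Theta(I-P_{k+1})$, because orthogonal components of a standard Gaussian vector are independent. The claim follows by induction.

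Consequently, $\Theta\xi(k)$ is conditionally Gaussian with covariance $\|(I-P_k)\xi(k)\|^2I$. This is nondegenerate if $\xi(k)\notin\mathcal L_k$. If $\xi(k)\in\mathcal L_k$, then $z(k)\in\mathcal W_k$ by linearity. ∎

**Theorem 3.** Fix a system satisfying Assumption 1, and an agent $i$ with $B_i\ne0$ and a nonvanishing target. Let the columns of $\bar B$ be a basis of $\operatorname{im}B_i$. Replace the agent's matrices by
$$(A_i+\bar BF,\ \bar BG),\qquad \Theta=[F\ \ G]\in\mathbb R^{\rho_i\times(n+m_i)} .$$
For every protocol, even one with instant access to all measurements in the network, and for Lebesgue-almost every $\Theta$,
$$T_i\ge n_i+\rho_i+\nu_i\qquad\text{almost surely.}$$

*Proof:* Fix the seed and let $\Theta$ be standard Gaussian. By induction on $k$, every measurement and input in the network at time $k$ is a Borel function of $x_i(0),\dots,x_i(k)$. So Lemma 6 applies. Drop the index $i$, except in $n_i$.

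*A fresh step causes a later error.* Since $\mathcal R_{\nu-1}\ne\mathcal R_\nu$, there is a row vector $c$ with $c\mathcal R_{\nu-1}=0$ and $cA^{\nu-1}\bar B\ne0$. Whatever inputs follow step $k$,
$$c\,x(k+\nu)=cA^{\nu-1}x(k+1).$$
If step $k$ is fresh, the right side has a conditional density on $\mathbb R$, while $c\,r(k+\nu)$ is a fixed number. So, almost surely, every fresh step $k$ satisfies $T\ge k+\nu+1$.

*Settling needs $n_i+\rho$ fresh steps.* Apply Lemma 5(2) to the countably many nonzero vectors among $\operatorname{col}(r(j),r(j+1))$, $j\ge0$. If $T<\infty$, one of them equals $z(j)$, because the target is nonvanishing. Hence $\mathcal O\subseteq\mathcal W_k$ for all large $k$. The increasing spaces $\mathcal X_k$ become constant, so also $x(k)\in\mathcal X_k$ for large $k$. By Lemma 4, $\mathcal W_k=\mathcal Z$ eventually.

The dimension of $\mathcal W_k$ grows only at fresh steps, and by at most one. So some fresh step has $k\ge n_i+\rho-1$, and $T\ge n_i+\rho+\nu$. Fubini's theorem, applied to the seed and $\Theta$, completes the proof. ∎

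**Remark 3.** If $G$ has full row rank, the replacement preserves $n_i$, $\rho_i$, $\nu_i$, attainability and the regulator equations. Hence, when the target is also attainable and $\tau_i\le n_i+\rho_i$, Algorithm 1 is optimal for almost every plant in the feedback class. The nonvanishing hypothesis cannot be dropped: if $r_i\equiv0$ and $x_i(0)=0$, the zero input gives $T_i=0$.

We now include the network. Fix $n$, the factors, and a graph sequence satisfying Assumption 1. For each agent, fix $m_i$ and controllability indices $\nu_i=\kappa_{i1}\ge\dots\ge\kappa_{i\rho_i}\ge1$ with sum $n$, where $\rho_i\le m_i$. Let $\mathcal C$ be the class of all standard systems, with their initial states, that have these data and nonvanishing targets.

**Theorem 4.**

1) For every protocol there is a system in $\mathcal C$ on which, almost surely,
$$T_i\ge\max\{\tau_i,\ n+\rho_i\}+\nu_i\qquad\text{for all agents }i\text{ simultaneously.}$$

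2) For every deterministic protocol and every agent $i$, there is a system in $\mathcal C$ on which
$$T_i\ge\max\{\tau_i,\ n+m_i\}+\nu_i .$$

Algorithm 1 and its deterministic variant meet the respective bounds on every system in $\mathcal C$, the former almost surely. On a fixed graph, the optimal worst-case settling times are therefore
$$n+\max\{d_i,\rho_i\}+\nu_i\quad\text{(randomized)},\qquad n+\max\{d_i,m_i\}+\nu_i\quad\text{(deterministic)}.$$

*Proof:* The upper bounds follow from Theorem 1 and Remark 1.

*A family in $\mathcal C$.* Let $J$ be the shift matrix, with $J\epsilon_j=\epsilon_{j+1}$ for $j<n$ and $J\epsilon_n=0$. Let $\bar B_i$ have the $\rho_i$ columns $\epsilon_1,\ \epsilon_{1+\kappa_{i1}},\ \epsilon_{1+\kappa_{i1}+\kappa_{i2}},\dots$. For $\Theta_i=[F_i\ G_i]$ with $\operatorname{rank}G_i=\rho_i$, and for $\lambda_s\in(0,1/n)$, set
$$A_i=J+\bar B_iF_i,\qquad B_i=\bar B_iG_i,\qquad S_s=J+\epsilon_1\big[\tfrac1n\ \cdots\ \tfrac1n\ \ \lambda_s\big],\qquad x_i(0)=h_s(0)=\epsilon_1 .$$
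Here $\dim\mathcal R_t=\sum_j\min\{t,\kappa_{ij}\}$, so the indices are as prescribed. The regulator equations hold because $\operatorname{im}(S_s-A_i)\subseteq\operatorname{im}\bar B_i$. The absolute row sums of $S_s$ are at most one, so its spectral radius is at most one and $h_s$ is bounded.

Moreover, $h_s^{(j)}(k)=y_s(k-j+1)$, where $y_s(0)=1$, $y_s(k)=0$ for $k<0$, and
$$y_s(k)=\frac1n\sum_{j=1}^{n-1}y_s(k-j)+\lambda_s\,y_s(k-n)\qquad(k\ge1).$$
All $y_s(k)$ with $k\ge0$ are positive, so the targets are nonvanishing and the family lies in $\mathcal C$. The value $y_s(k)$ does not depend on $\lambda_s$ for $k<n$, and it is strictly increasing in $\lambda_s$ for $k\ge n$. Finally, rows $2,\dots,\nu_i$ of $\bar B_i$ vanish, so under any inputs
$$x_i^{(\nu_i)}(k+\nu_i-1)=x_i^{(1)}(k). \tag{9}$$

*Part 1.* Draw the $\Theta_i$ standard Gaussian and the $\lambda_s$ uniformly, all independently. Conditioning on everything except $\Theta_i$, Theorem 3 gives $T_i\ge n+\rho_i+\nu_i$ almost surely.

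Next choose a source $s$ appearing in $r_i$ with $t_{si}=\tau_i$. Fix the seed and every parameter except $\lambda_s$. We claim that the measurements and the input at any node $j$ and time $k<t_{sj}$ do not depend on $\lambda_s$. Indeed, $h_s(k)$ does not depend on it for $k<n=t_{ss}$. Also, $(j',t)\leadsto(j,k)$ and $k<t_{sj}$ imply $t<t_{sj'}$. The claim follows by induction on $k$.

So $x_i(\tau_i)$ does not depend on $\lambda_s$, and by (9) neither does $x_i^{(\nu_i)}(\tau_i+\nu_i-1)$. On the other hand, $r_i^{(\nu_i)}(\tau_i+\nu_i-1)$ is a positive combination of the values $y_{s'}(\tau_i)$ over the sources $s'$ in $r_i$. It is strictly increasing in $\lambda_s$. The two agree for at most one $\lambda_s$, so $T_i\ge\tau_i+\nu_i$ almost surely.

There are finitely many agents. By Fubini's theorem, almost every member of the family satisfies part 1.

*Part 2.* By part 1, it suffices to force $T_i\ge n+m_i+\nu_i$. Fix all parameters except $\Theta_i$, and drop the index $i$.

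First run the protocol on an auxiliary plant outside $\mathcal C$. Let the first row of $\Theta$ be $[2\epsilon_\nu^T\ \ 0]$, and let the other $\rho-1$ rows $[F'\ G']$ be standard Gaussian. The first $\nu$ coordinates then evolve autonomously, with $x^{(1)}(j\nu)=2^j$. Since $r$ is bounded, this plant never settles.

Apply Lemma 6 with $A=J+2\epsilon_1\epsilon_\nu^T$ and the last $\rho-1$ columns of $\bar B$. The vector $\epsilon_1$ is cyclic for this $A$, so $\dim\mathcal Z=n+\rho-1$. Fresh steps are exactly those that enlarge $\mathcal L_k$. By Lemma 5(1), we may fix $[F'\ G']$ with $\operatorname{rank}G'=\rho-1$ such that
$$\dim\mathcal W_k=\min\{\dim\mathcal L_k,\ n+\rho-1\}\qquad\text{for all }k. \tag{10}$$

The linear map that sends a state-input pair to its transition maps $\mathcal L_k$ onto $\mathcal W_k$. Its kernel is $\mathcal K=\{0\}\times\ker G'$, of dimension $m-\rho+1$. If $\dim\mathcal L_k<n+m$, then (10) gives $\dim(\mathcal L_k\cap\mathcal K)\le m-\rho$. So there is a row vector $\ell$ that vanishes on $\mathcal L_k$ but not on $\mathcal K$.

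Add $\beta\ell$, with $\beta\ne0$, to the first row of $\Theta$. The input part of $\ell$ is not in the row space of $G'$, so the new $G$ has rank $\rho$ and the new system belongs to the family. Since $\ell\xi(j)=0$ for $j<k$, the whole network evolves as before up to and including $x(k)$ and $u(k)$. It remains to choose $k$.

- If $\mathcal L_k$ never becomes $\mathbb R^{n+m}$, choose $k$ such that $\mathcal L_k$ is its final value. The trajectory is then unchanged forever, and $T=\infty$.
- Otherwise, let $k$ be the last fresh step. Then $k\ge n+m-1$ and $\ell\xi(k)\ne0$. By (9), $x^{(\nu)}(k+\nu)=2x^{(\nu)}(k)+\beta\,\ell\xi(k)$. Choose $\beta\ne0$ so that this differs from $r^{(\nu)}(k+\nu)$. Then $T\ge k+\nu+1\ge n+m+\nu$. ∎

The same arguments give the optimal response to a new propensity factor.

**Corollary 1.** Let $i$ be a follower and $q\in\mathcal N_i$. Suppose that $\vartheta_q$ changes once, at a time $k_0\ge\max\{\tau_i,n+\rho_i+1\}$, to a value that only leader $q$ observes. Let $t$ be the least time with $(q,k_0)\leadsto(i,t)$, and assume it is finite.

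On every system in $\mathcal C$, Algorithm 1 gives $T_i\le t+\nu_i$ almost surely, with no further probing. If $|\mathcal N_i|\ge2$, then for every protocol there are a system in $\mathcal C$ and a new value for which $T_i\ge t+\nu_i$ almost surely.

*Proof:* Probing has stopped by time $k_0$. From time $t$ on, $\hat r$ equals the new target, which is attainable by Remark 1. So (8) gives $e(k+1)=\Phi e(k)$ for $k\ge t$, and $\Phi^{\nu_i}=0$.

For the lower bound, use the family above. Choose $\lambda_q$ so that $y_q(t)$ differs from the weighted mean of $y_p(t)$ over $p\in\mathcal N_i\setminus\{q\}$. Then $r_i^{(\nu_i)}(t+\nu_i-1)$ is strictly monotone in the new factor. By causality and (9), $x_i^{(\nu_i)}(t+\nu_i-1)$ does not depend on that factor. For each seed the two agree for at most one value, and Fubini's theorem applies. ∎

## IV. Illustrative Examples

The following values are computed from the theorems. They are not simulation results.

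*The example of [1].* That system has $n=2$, eleven nodes and controllable agents, and it is standard. The leaders' targets are nonvanishing. Theorem 1 gives these bounds.

| Agents | $m_i$ | $\rho_i$ | $\nu_i$ | Bound on $T_i$ |
|---|---|---|---|---|
| F1–F4, L1, L4, L6 | 1 | 1 | 2 | $d_i+4$ |
| L2, L5 | 2 | 2 | 1 | $\max\{d_i,2\}+3$ |
| L3 | 3 | 2 | 1 | $\max\{d_i,2\}+3$ |

The targets of F2 and F4 vanish, so they need the bound with $\rho_i+1$. It gives the same value, because every follower has $d_i\ge2$. Since $d_i\le10$, all errors are exactly zero by step 14. After a factor changes, a follower recovers within two steps of receiving the new value.

*Redundant actuators.* For $n=\rho_i=2$, $m_i=20$ and $d_i=1$, the optimal worst-case settling time is $5$. The best deterministic protocol needs $23$ steps.

*Unsolvable regulator equations.* Let $A_i=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, $B_i=\epsilon_2$, $S_s=I$ and $h_s(0)=p_s\epsilon_1$. The equation $I=A_i+B_iU$ has no solution, so [1] does not apply. The targets are constant equilibria and hence attainable, so Theorem 1 gives exact PFCC in finite time.

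## V. Conclusions

Under a connectivity assumption alone, one data-driven protocol achieves PFCC almost surely whenever it is achievable. For controllable agents with nonvanishing targets under the assumptions of [1], its settling time $\max\{\tau_i,n+\rho_i\}+\nu_i$ is optimal in the worst case. Learning the plant overlaps with waiting for the leaders' data, but the final $\nu_i$ steps can overlap with neither. Deterministic protocols pay for the number of inputs instead of the rank.

The lower bounds concern exactly zero error, and no optimality is claimed for vanishing targets. The size of the transient is not optimized, and the constants in Theorem 2 depend on the system and the probes. The trade-off between settling time, transient size and noise level is not addressed here.
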